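\documentclass[11pt]{amsart}
\usepackage{amssymb,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathbb F}
\newcommand{\PP}{\mathbb P}
\newcommand{\p}{\mathfrak p}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\Loc}{\mathrm{Loc}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\St}{\mathrm{St}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Nrd}{Nrd}

\begin{document}
\title[Pascal Eigenvectors and Local Systems]{Eigenvectors of the Pascal Matrix and Rank Three Local Systems over Finite Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

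\begin{abstract}
Let $q$ be a power of a prime $p$. We prove that the $q$ eigenvectors of the $q\times q$ symmetric Pascal matrix are in bijection with the geometrically irreducible rank three $\ell$-adic local systems on $\PP^1_{\F_q}\setminus\{0,1,\infty\}$ with unipotent local monodromy, taken up to constant twist. Modulo a prime above $p$, the generating function of an eigenvector gives every Frobenius trace, its eigenvalue gives the Frobenius action at the puncture $1$, and the binomial transform gives duality. The proof rests on a congruence between Hecke operators and Baxter operators, which holds in every rank on an explicit subspace. As an application, if the tridiagonal matrix commuting with the $p\times p$ Pascal matrix has simple spectrum modulo $p$, as it does for $p=2,5,7$, then only finitely many of these local systems over $\overline\F_p$ have a trace field of bounded degree.
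\end{abstract}
\maketitle

\section{Introduction}
The prolate spheroidal functions of signal processing are the common eigenfunctions of an integral operator and a differential operator \cite{SP}. Casper and Zurri\'an \cite{CZ} found a discrete pair of the same kind. They proved that the Pascal matrix
$$(T_N)_{ij}=\binom{i+j}{i},\qquad 0\le i,j<N,$$
commutes with the symmetric tridiagonal matrix $J_N$ with entries
\begin{align*}
(J_N)_{j-1,j}&=\alpha(j)=j(N^2-j^2),\\
(J_N)_{jj}&=\beta(j)=2j^3+3j^2+2j-N^2j.
\end{align*}
Both matrices have simple spectrum, since $T_N$ is oscillatory and $J_N$ is a Jacobi matrix. Hence they have the same $N$ eigenvectors $\vec v$. We normalize these by $v_0=1$ and put
$$f_{\vec v}(x)=v_0+v_1x+\dots+v_{N-1}x^{N-1}.$$

No general formula for these vectors is known. Prompted by the work of Connes and Moscovici on prolate functions and the zeta function \cite{CM}, Casper \cite{Ca} looked for their arithmetic meaning. He found it for a single eigenvector. If $N=p$ is an odd prime, the generating function for the eigenvalue $1$ is congruent modulo $p$ to the squared Frobenius trace of the Legendre elliptic curve. In this paper we find the meaning of \emph{every} eigenvector, whenever $N$ is a prime power.

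Let $k=\F_q$ have characteristic $p$, and let $\ell\neq p$ be a prime. Consider a geometrically irreducible $\overline\Q_\ell$-local system $\cL$ of rank three on $\PP^1_k\setminus\{0,1,\infty\}$ whose three local monodromies are unipotent. Its middle extension has Euler characteristic at most $0$, and this forces the inertia invariants at each puncture to be a line. After a unique constant twist, Frobenius acts trivially on the line at $0$. We write $\Loc_q$ for the set of isomorphism classes normalized in this way, and $a_x(\cL)$ for the trace of geometric Frobenius at a closed point $x$. By \cite{Laf}, these traces are Hecke eigenvalues of cusp forms on $\GL_3$ over $k(x)$. They are algebraic integers. Fix a prime $\p$ of $\overline\Q$ above $p$ and identify its residue field with $\bar k$.

\medskip\noindent
{\bf Main Theorem.} {\em Let $q$ be any power of $p$. The $q$ normalized eigenvectors of $T_q$ are $\p$-integral, and there is a bijection $\vec v\mapsto\cL_{\vec v}$ from them onto $\Loc_q$ with the following properties.
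\begin{enumerate}
\item[(a)] For every $x\in\bar k\setminus\{0,1\}$, of degree $d$ over $k$,
$$a_x(\cL_{\vec v})\equiv f_{\vec v}(x)\,f_{\vec v}(x^q)\cdots f_{\vec v}(x^{q^{d-1}})\pmod\p.$$
\item[(b)] Frobenius acts on the inertia invariants of $\cL_{\vec v}$ at $1$ by a cube root of unity $\varepsilon$. It is congruent modulo $\p$ to the eigenvalue of $T_q$ on $\vec v$.
\item[(c)] The congruence in {\rm(a)} remains true if $\vec v$ is replaced by its binomial transform and $\cL_{\vec v}$ by the twisted dual $\cL_{\vec v}^\vee(-2)$.
\end{enumerate}}
\medskip

If we put $a_0=1$ and $a_1=\varepsilon$, then interpolation on $k$ turns the theorem into a formula for all the eigenvectors modulo $\p$:
\begin{equation}\label{interp}
v_j\equiv-\sum_{x\in k}a_x(\cL_{\vec v})\,x^{q-1-j},\qquad 1\le j\le q-1.
\end{equation}
In particular, for a given $\p$ the bijection is unique up to permuting eigenvectors with the same reduction.

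The theorem also gives information about the local systems, which are not rigid. The reduction of $f_{\vec v}$ factors according to base $p$ digits (Corollary \ref{digits}). Thus the one matrix $J_p$ determines the traces modulo $\p$ of all these local systems, over all finite fields of characteristic $p$. When $J_p$ has simple spectrum modulo $p$, we deduce a finiteness theorem for trace fields which is uniform in $q$ (Corollary \ref{finite}). For finiteness results of this kind in rank two, see \cite{Lam}.

Kontsevich \cite{Ko} asked for alternative descriptions of sets such as $\Loc_q$, and wrote down $q\times q$ Hecke matrices for rank two and four punctures. Deligne and Flicker \cite{DF} counted such local systems in any rank. Congruences with the shape of (a) are familiar from Hasse invariants \cite{Ka}, and polynomial solutions of differential equations modulo $p$ are the subject of Dwork's accessory parameter problem \cite{Bo}. The new point here is that the polynomials belonging to all the cusp forms are identified, with multiplicities, as the eigenvectors of one classical matrix.

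The proof compares both sides with a third family of commuting matrices, the Baxter operators of Section 2. In Section 3 we show, in every rank, that they agree modulo $p$ with Hecke operators on an explicit subspace. For rank three with three punctures, and in Kontsevich's case, that subspace is the whole space of forms. A relation between Hecke and Baxter operators over archimedean fields was found by Etingof, Frenkel and Kazhdan \cite{EFK}. In Section 4 we deform the Baxter operators, without changing them modulo $p$, into polynomials in a matrix similar to $J_q$. This proves (a). Parts (b) and (c) are proved in Section 5, and the last section contains the applications.

\smallskip\noindent
{\bf Notation.}
\begin{itemize}
\item We fix an isomorphism $\overline\Q_\ell\cong\mathbb C$.
\item For a series $G$ in $s=(s_1,\dots,s_n)$, we write $\Diag_xG=\sum_jx^j\,[s_1^j\cdots s_n^j]G$.
\item Joint eigenvalues of commuting matrices are counted with algebraic multiplicity. Commuting $\p$-integral matrices can be triangularized over the valuation ring of $\p$. So their joint eigenvalues reduce to those of their reductions.
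\end{itemize}

\section{Periodic difference operators and Baxter operators}
\subsection{Operators with prescribed kernel}
Fix $n\ge2$ and let $\delta$ be the shift, $(\delta y)_i=y_{i+1}$. A \textbf{periodic operator} is a finite sum $A=\sum_{h\ge0}c_h\delta^h$, where the $c_h$ are $n$-periodic sequences. Its \textbf{row} $i\in\Z/n$ is the list $(c_h(i))_h$, and it is \textbf{normalized} if $c_0=1$. We write $A(t)$ for the $n\times n$ matrix of $A$ on the sequences with $y_{i+n}=ty_i$, in the coordinates $y_1,\dots,y_n$.

For $j\in\Z/n$, define $e_j$ by $(e_jy)_{i-1}=y_i$ if $i\equiv j$, and $(e_jy)_{i-1}=0$ otherwise. Put
$$W_s=1-s_1e_1-\dots-s_ne_n,\qquad\text{so that}\qquad\det W_s(t)=1-s_1\cdots s_nt.$$
Up to signs, these are the whirls of \cite{LP}.

Let $\F$ be an algebraically closed field and let $x_1,\dots,x_d\in\F^\times$ be distinct. Let $S_x$ be the space of sequences with $y_{i+n}=x^{-1}y_i$. For $y=(y^{(1)},\dots,y^{(d)})\in\prod_jS_{x_j}$, let $Y_i$ be the column $(y_i^{(j)})_j$, and set
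$$\Delta_i(y)=\det(Y_i,\dots,Y_{i+d-1}),\qquad\Delta=\Delta_1\cdots\Delta_n.$$
Note that $\Delta_{i+n}$ is a constant multiple of $\Delta_i$. If $\Delta(y)\ne0$, Cramer's rule gives a unique normalized operator $P_y$ of order at most $d$ which kills every $y^{(j)}$. Its row $i-1$ has denominator $\Delta_i$.

Let $y'=(y^{(1)},\dots,y^{(c)})$ with $c<d$. Replacing the first $d-c$ columns $Y_h$ by $(P_{y'}Y)_h$ gives
\begin{equation}\label{casorati}
\Delta_i(y)=\pm\,\Delta_{i+d-c}(y')\,\Delta_i(P_{y'}y^{(c+1)},\dots,P_{y'}y^{(d)}).
\end{equation}
For $c=d-1$, put $\tilde y=P_{y'}y^{(d)}$. Then
\begin{equation}\label{peel}
\Delta(y)=\text{const}\cdot\Delta(y')\,\tilde y_1\cdots\tilde y_n,\qquad P_y=W_sP_{y'},\qquad s_i=\tilde y_{i-1}/\tilde y_i,
\end{equation}
and $s_1\cdots s_n=x_d$. By induction, $\Delta$ is not identically zero and $\det P_y(t)=\prod_j(1-x_jt)$. In particular, $P_{y'}$ is invertible on $S_{x_j}$ for $j>c$, with a determinant that does not depend on $y'$.

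\begin{lemma}\label{irred}
The polynomials $\Delta_1,\dots,\Delta_n$ are irreducible and pairwise nonproportional.
\end{lemma}
\begin{proof}
For $d=1$ they are the coordinates. For $d=2$ they are pairwise nonproportional bilinear forms of rank two; when $n=2$ this uses $x_1\ne x_2$. For larger $d$, fix generic values of all but any two of the $y^{(j)}$. By \eqref{casorati} we again get pairwise nonproportional forms of rank two. A factorization of the multilinear form $\Delta_i$ would separate two of the $y^{(j)}$, and would give rank one for that pair.
\end{proof}

For a polynomial function $\Phi$ of a normalized operator, define
$$\langle\Phi\rangle=\Diag_{x_1}\cdots\Diag_{x_d}\Phi(W_{s^{(d)}}\cdots W_{s^{(1)}}),$$
where $\Diag_{x_j}$ acts on the variables $s^{(j)}$. Now let $\F$ have positive characteristic, and let $q$ be a power of it. We call $\Phi$ \textbf{admissible} if
$$G_\Phi(y)=\Delta(y)^{q-1}\Phi(P_y)$$
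is a polynomial. In that case $G_\Phi$ is homogeneous of degree $n(q-1)$ in each $y^{(j)}$.

For a polynomial $G$ of these degrees, let $\Lambda(G)$ be the coefficient of $\prod_{i,j}(y_i^{(j)})^{q-1}$. This is the classical Cartier trace. A linear change of the coordinates of $y^{(j)}$ multiplies it by a power of the determinant. Indeed, the ideal $(y_1^q,\dots,y_n^q)$ is stable under $\GL_n$, and the quotient by it is a line in degree $n(q-1)$.

\begin{lemma}\label{cartier}
We have $\Lambda(G_1)\neq0$, and $\langle\Phi\rangle=\Lambda(G_\Phi)/\Lambda(G_1)$ for every admissible $\Phi$. Moreover, $\Phi'(P)=\Diag_{x_d}\Phi(W_sP)$ is admissible for $x_1,\dots,x_{d-1}$.
\end{lemma}
\begin{proof}
Work over the field of rational functions of $y'$, and change coordinates from $y^{(d)}$ to $\tilde y$. This change has constant determinant. By \eqref{peel},
$$G_\Phi=\text{const}\cdot\Delta(y')^{q-1}(\tilde y_1\cdots\tilde y_n)^{q-1}\,\Phi(W_sP_{y'}).$$
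A monomial in $s$ is independent of $\tilde y$ exactly when it is a power of $s_1\cdots s_n=x_d$. So the coefficient of $\prod_i(y_i^{(d)})^{q-1}$ in $G_\Phi$ is $G_{\Phi'}(y')$ times a nonzero constant independent of $\Phi$. In particular, $G_{\Phi'}$ is a polynomial. By induction, $\Lambda(G_\Phi)=c\,\langle\Phi\rangle$ with $c\neq0$ independent of $\Phi$. Taking $\Phi=1$ identifies $c$.
\end{proof}

\subsection{Baxter operators}
Fix $m\ge0$ and let $X$ be a generic $n\times n$ matrix. A flag minor of size $i$ is a minor on the first $i$ columns of $X$. Let $V$ be the $\Z$-span of the products containing $m$ flag minors of each size $1,\dots,n-1$. This is the dual Weyl module of highest weight $m(n-1,\dots,1,0)$, and its formation commutes with base change.

Choose $r\ge1$ with $r(n-1)$ even, and scalars $z_1,\dots,z_r$. Periodic operators act on the right on $M=V^{\otimes r}$ by
$$(\varphi\cdot A)(X^{(1)},\dots,X^{(r)})=\varphi\big(A(z_1)X^{(1)},\dots,A(z_r)X^{(r)}\big).$$
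Let $M_0\subset M$ be the weight space of those $\varphi$ which, for every $i$, have total degree $rm(n-1)/2$ in the $i$-th rows of the $X^{(l)}$. The \textbf{Baxter operator} $Q(x)=\sum_jQ_jx^j$ is defined by
$$\varphi\,Q(x)=\Diag_x(\varphi\cdot W_s).$$
Conjugating $W_s$ by a periodic sequence does not change $s_1\cdots s_n$, so $Q(x)$ preserves $M_0$. If $\Phi(P)$ is a coordinate of $\varphi\cdot P$, then $\langle\Phi\rangle$ is the same coordinate of $\varphi\,Q(x_d)\cdots Q(x_1)$.

\begin{lemma}
The matrices $Q_j$ commute over $\Z[z_1,\dots,z_r]$.
\end{lemma}
\begin{proof}
Let $\Phi$ be a coordinate of $\varphi\cdot P$ and take $d=2$. Modulo any prime larger than $\deg\Phi$, the function $\Phi$ is admissible, with $q$ equal to that prime. The formula of Lemma \ref{cartier} is symmetric in $x_1,x_2$. Hence $Q(x_1)Q(x_2)-Q(x_2)Q(x_1)$ vanishes modulo all large primes.
\end{proof}

Now take $m=q-1$, $\F=\bar k$ and $z_l\in\bar k$. Define
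$$C=\{\varphi\in M_0\otimes\bar k:\ \varphi\cdot(1+\gamma e_i)\text{ has degree at most $q-1$ in $\gamma$, for all }i\in\Z/n\}.$$

\begin{proposition}\label{blocks}
For $\varphi\in C$, every coordinate of $P\mapsto\varphi\cdot P$ is admissible. The space $C$ is stable under $Q(x)$.
\end{proposition}
\begin{proof}
By Lemma \ref{irred}, it suffices to bound the pole of $\varphi\cdot P_y$ along each divisor $\Delta_i=0$ by $q-1$. Only row $i-1$ of $P_y$ has a pole there, and the pole is at most simple. Let $\gamma=c_1(i-1)$ be the coefficient of $\delta$ in that row, and write $P_y=(1+\gamma e_i)P'$.

Row $i-1$ of $P'$ expresses $Y_{i-1}$ as a combination of $Y_{i+1},\dots,Y_{i+d}$, so it has denominator $\Delta_{i+1}$. The other rows are those of $P_y$. Thus $P'$ is regular along $\Delta_i=0$, and $\varphi\cdot(1+\gamma e_i)\cdot P'$ has a pole of order at most $q-1$.

For the second claim, put $\varphi'=\varphi\,Q(x_2)$. By Lemma \ref{cartier}, the coordinates of $\varphi'\cdot P$ are admissible for $d=1$ and every $x_1\neq0,x_2$. Substitute $s_i=y_{i-1}/y_i$ in $\varphi'\cdot W_s$. For $j\geq q$, the coefficient of the Laurent monomial $(y_{i-1}/y_i)^j$ must vanish. This coefficient is a polynomial in $x_1$, and its constant term is the coefficient of $s_i^j$ in $\varphi'\cdot(1-s_ie_i)$. Hence $\varphi'\in C$.
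\end{proof}

\section{Hecke operators modulo $p$}
In this section $m=q-1$, the number $r(n-1)$ is even, and $z_1,\dots,z_r\in k^\times$ are distinct. We use the coordinates $x$ and $t=1/x$ on $\PP^1_k$. Let $\Loc(n;z)$ be the set of irreducible rank $n$ local systems on the complement of $x=0,\infty,z_1^{-1},\dots,z_r^{-1}$ such that
\begin{itemize}
\item all local monodromies are unipotent, with one Jordan block at $0$ and at $\infty$;
\item Frobenius acts trivially on the inertia invariants at $x=0$.
\end{itemize}
The single Jordan block forces geometric irreducibility. For $n=3$, $r=1$ and $z_1=1$, this set is $\Loc_q$.

A closed point of the punctured line, with conjugates $x_j=x^{q^{j-1}}$ for $1\le j\le d$, corresponds to the irreducible polynomial $\pi(t)=\prod_j(1-x_jt)\in k[t]$.

\subsection{A division algebra model}
Let $k_n=\F_{q^n}$, and let $\cO=k_n\{\tau\}$ be the twisted polynomial ring with $\tau c=c^q\tau$. It is Euclidean on both sides, and its center is $k[t]$ with $t=\tau^n$. It is a maximal order in the division algebra $D=\cO\otimes_{k[t]}k(t)$. This algebra remains a division algebra at $0$ and $\infty$, and splits elsewhere. It is the algebra used to construct lattices and Ramanujan complexes in \cite{CS,LSV}.

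Send $\tau$ to $\delta$, and $c\in k_n$ to the sequence $(c^{q^i})_i$. This identifies $\cO\otimes_k\bar k$ with the algebra of periodic operators, and the reduced norm with $A\mapsto\det A(t)$. Put
$$\mathcal S_\pi=\{P\in1+\tau\cO:\ \Nrd P=\pi\}.$$
Its elements have degree $d$ in $\tau$. Let $\St$ be the Steinberg representation of $\GL_n(k)$. Since $\cO/(t-z_l)\cong M_n(k)$, both $k_n^\times$ and $\mathcal S_\pi$ act on $\St^{\otimes r}$. The sum
$$H_\pi=\sum_{P\in\mathcal S_\pi}[P]$$
of the operators given by the elements of $\mathcal S_\pi$ commutes with $k_n^\times$.

\begin{proposition}\label{model}
The joint eigenvalues of the $H_\pi$ on $(\St^{\otimes r})^{k_n^\times}$ are the systems $(a_x(\cL))_x$ for $\cL\in\Loc(n;z)$, each occurring once.
\end{proposition}
\begin{proof}
We start with a standard local fact. An irreducible representation of $\GL_n$ over a local field with residue field $k$ contains the type $\St$ if and only if it is generic and has an Iwahori-fixed vector, and then it contains $\St$ once. Indeed, a generic representation with such a vector is induced from unramified twists of Steinberg representations \cite{Ze}, so it contains $\St$ once. Conversely, a representation containing $\St$ is a constituent of an unramified principal series \cite{Bor}. That series contains $\St$ only once, hence only in its generic constituent.

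Lafforgue's correspondence is compatible with the local correspondence at all places \cite[Th\'eor\`eme VI.9, Corollaire VII.5]{Laf}. Normalize it by $L(\cL,s)=L(\Pi,s-\frac{n-1}2)$. It matches $\Loc(n;z)$ with the cuspidal representations $\Pi$ of $\GL_n$ which are Steinberg at $x=0$, an unramified twist of Steinberg at $x=\infty$, Iwahori-spherical at $t=z_l$, and unramified elsewhere. The double coset of $\mathrm{diag}(\pi,1,\dots,1)$ acts on the spherical vector by $a_x(\cL)$.

By \cite[Theorems 3.2 and 3.3]{BR}, automorphic representations of $D^\times$ have multiplicity one. They correspond bijectively to the discrete representations of $\GL_n$ whose characters at $0$ and $\infty$ are not identically zero on elliptic elements. A discrete representation with a generic component is cuspidal \cite{MW}, and the condition at $0$ and $\infty$ then means square integrability. So our $\Pi$ correspond to the representations of $D^\times$ which are trivial at $x=0$, contain $\St$ at each $z_l$, and have $\cO_v^\times$-fixed vectors at all other places $v$.

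Let $\mathbb A_f$ be the adeles away from $x=0$. Each of these representations contributes one line to the space of functions
$$h:D^\times\backslash D^\times(\mathbb A_f)\to\St^{\otimes r},\qquad h(gu)=[u]^{-1}h(g)\quad(u\in\widehat\cO^\times),$$
and these lines span it. All right ideals of $\cO$ are principal, and $\cO^\times=k_n^\times$. Therefore $h\mapsto h(1)$ identifies this space with $(\St^{\otimes r})^{k_n^\times}$. The Hecke operator at $\pi$ is a sum over the right ideals of norm $\pi$, which are the $P\cO$ with $P\in\mathcal S_\pi$. If $P_\pi$ is the idele equal to $P$ at $\pi$ and to $1$ elsewhere, then $h(P_\pi)=h(P^{-1}P_\pi)=[P]h(1)$. So the Hecke operator is $H_\pi$.
\end{proof}

Transposition does not change joint eigenvalues, so we may use the Steinberg right module instead. Its reduction modulo $p$ is the module $V\otimes\bar k$ of highest weight $(q-1)(n-1,\dots,0)$; see \cite{Hu}. The group $k_n^\times$ has order prime to $p$, so taking invariants commutes with reduction. Thus the reductions of the systems $(a_x(\cL))_x$ are the joint eigenvalues of
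\begin{equation}\label{heckebar}
\varphi\mapsto\varphi H_\pi=\sum_{P\in\mathcal S_\pi}\varphi\cdot P\qquad\text{on }(M\otimes\bar k)^{k_n^\times}.
\end{equation}
An element $c\in k_n^\times$ acts on $M_0\otimes\bar k$ by its norm raised to the power $(q-1)r(n-1)/2$, which is $1$. Hence $C\subset M_0\otimes\bar k\subset(M\otimes\bar k)^{k_n^\times}$.

\subsection{The congruence}
\begin{lemma}\label{sum}
If $\Phi$ is admissible for $x_1,\dots,x_d$, then $\sum_{P\in\mathcal S_\pi}\Phi(P)=\langle\Phi\rangle$.
\end{lemma}
\begin{proof}
Let $k_\pi=k[t]/(\pi)$, and let $U\cong k_\pi^n$ be the simple left module of $\cO/\pi\cong M_n(k_\pi)$. The annihilator of a nonzero $w\in U$ has codimension $nd$, so it is $\cO P_w$ with $\deg P_w=d$. Since $\tau$ is invertible on $U$, we may take $P_w\in1+\tau\cO$. Its norm has degree $d$ and is divisible by $\pi$, so $P_w\in\mathcal S_\pi$. Conversely, the kernel on $U$ of any $P\in\mathcal S_\pi$ is a $k_\pi$-line, because $\pi$ divides $\Nrd P$ exactly once. Thus $\mathcal S_\pi\cong\PP^{n-1}(k_\pi)$, and $|\mathcal S_\pi|\equiv1\pmod p$.

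We have $U\otimes_k\bar k\cong\bigoplus_jS_{x_j}$. Let $y(w)$ be the image of $w$. In suitable bases, $y^{(j)}(w)=w^{q^{j-1}}$ coordinatewise. For $w\neq0$, the map
$$\textstyle\bigoplus_{h=1}^dk_n\tau^h\to U,\qquad A\mapsto Aw$$
is a $k$-linear bijection. After extension to $\bar k$ it is block diagonal, and its blocks have determinants $\Delta_1(y(w)),\dots,\Delta_n(y(w))$. Hence $\Delta(y(w))$ lies in a fixed coset of $k^\times$ in $\bar k^\times$. So $\Delta(y(w))^{q-1}$ is a nonzero constant, and $P_{y(w)}=P_w$. It follows that
$$\sum_{P\in\mathcal S_\pi}\Phi(P)=\text{const}\cdot\sum_{w\in U}G_\Phi(y(w)).$$

We evaluate the right side as in the Chevalley--Warning theorem. In the chosen bases, a monomial of $G_\Phi$ with exponent vectors $\kappa_1,\dots,\kappa_d$ becomes $w^\kappa$ with $\kappa=\sum_jq^{j-1}\kappa_j$. It has degree $n(q^d-1)$. Its sum over $U$ is zero unless all entries of $\kappa$ equal $q^d-1$. In that case the entries of $\kappa_1$ are $\equiv-1\pmod q$ and add up to $n(q-1)$, so they all equal $q-1$. The same then follows in turn for $\kappa_2,\dots,\kappa_d$.

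The sum is therefore a constant multiple of $\Lambda(G_\Phi)$, and hence of $\langle\Phi\rangle$ by Lemma \ref{cartier}. The constant does not depend on $\Phi$, and $\Phi=1$ shows that it is $1$.
\end{proof}

Lift the $z_l$ to $\p$-integral algebraic numbers. By a \textbf{Baxter eigenvalue} we mean a polynomial $\sum_jf_jx^j$, where $(f_j)$ is a joint eigenvalue of the $Q_j$ on $M_0\otimes\overline\Q$.

\begin{theorem}\label{general}
Let $n\ge2$ and $r\geq1$ with $r(n-1)$ even, and let $z_1,\dots,z_r\in k^\times$ be distinct. On the subspace $C$ we have $H_\pi=Q(x_1)\cdots Q(x_d)$ for every $\pi$. Consequently, $\dim C$ distinct members $\cL$ of $\Loc(n;z)$ can be matched with as many Baxter eigenvalues $f$, so that at all closed points
$$a_x(\cL)\equiv f(x)f(x^q)\cdots f(x^{q^{d-1}})\pmod\p.$$
If $(n,r)=(3,1)$ or $(2,2)$, then $\Loc(n;z)$ has $q$ members, there are $q$ Baxter eigenvalues, and the matching is a bijection.
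\end{theorem}
\begin{proof}
The identity follows from Proposition \ref{blocks} and Lemma \ref{sum}. Thus $C$ is a common invariant subspace of the reduced Baxter operators and the operators \eqref{heckebar}. Triangularizing the $Q_j$ on $C$ gives the matching.

In the two special cases, elements of $M_0$ have degree $q-1$ in each row. As $1+\gamma e_i$ changes only one row, we get $C=M_0\otimes\bar k$. This space has dimension $q$; for $n=3$ it is described at the start of the next section. The character of $\St^{\otimes r}$ equals $q^n$ on $k^\times$ and $1$ on $k_n^\times\setminus k^\times$. With $g=(q^n-1)/(q-1)$, the invariants therefore have dimension $(q^n+g-1)/g=q$. So $C$ is the whole space in \eqref{heckebar}.
\end{proof}

\begin{remark}
Over $\mathbb C$, the equations defining $C$ are the usual description of the $\mathfrak{sl}_n$ conformal blocks of level $n(q-1)$, with the highest weight of $V$ at all $r+2$ points. We do not use this interpretation. Outside the two special cases, we make no claim about the unmatched local systems.
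\end{remark}

\section{Baxter operators and the Pascal matrix}
From now on $n=3$, $r=1$, $z_1=1$ and $m=N-1$. Indices are taken modulo $3$.

Let $\xi$ be the first column of $X$, and let the row vector $\eta$ be the cross product of the first two columns. Then $V$ consists of the forms of bidegree $(m,m)$ in $(\xi,\eta)$. The space $M_0$ consists of the forms $F(u)$ of degree $m$ in $u_j=\xi_j\eta_j$, subject to $u_1+u_2+u_3=0$. It has rank $N$.

We abbreviate $W_s(1)$ to $W_s$. It sends $\xi$ to $W_s\xi$ and $\eta$ to $\eta\,\mathrm{adj}(W_s)$. With $\sigma_j=s_j\xi_j/\xi_{j-1}$, this means
\begin{equation}\label{action}
\begin{aligned}
\xi_j&\mapsto(1-\sigma_{j+1})\xi_j,\\
u_j&\mapsto u_j'=(1-\sigma_{j+1})(u_j+\sigma_ju_{j-1}+\sigma_j\sigma_{j-1}u_{j-2}).
\end{aligned}
\end{equation}
Since $\sigma_1\sigma_2\sigma_3=s_1s_2s_3$, diagonals may be taken in $\sigma$, and $FQ(x)=\Diag_xF(u')$. Note that $F(u')$ has degree at most $m$ in each $\sigma_j$. For example,
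\begin{equation}\label{cyclic}
u_3^m\,Q_j=(-1)^j\binom mj^2u_1^ju_3^{m-j}.
\end{equation}

\subsection{A deformation of the Baxter operator}
Introduce the weight
$$\omega(\sigma)=\binom{2N}{N}^{-1}\frac{(1-\sigma_2)^N(1-\sigma_2^{-1})^N}{(1-\sigma_1^{-1})^N(1-\sigma_3)^N},$$
expanded in powers of $\sigma_1^{-1}$ and $\sigma_3$. Define linear maps $R_j$ of $M_0\otimes\Q$ by
\begin{equation}\label{defR}
\sum_{j\ge0}R_j(F)\,x^j=(1-x)^{-N}\Diag_x\big(\omega(\sigma)F(u')\big).
\end{equation}
No negative powers of $x$ occur, because none of $\sigma_3$ do.

\begin{proposition}\label{recurrence}
For every $N\geq1$ there is an endomorphism $\mathcal J$ of $M_0\otimes\Q$ such that
$$\alpha(j+1)R_{j+1}+\beta(j)R_j+\alpha(j)R_{j-1}=\mathcal JR_j,\qquad j\ge0.$$
\end{proposition}
\begin{proof}
We derive a first order system and then eliminate two of its unknowns, in the manner of Chervov and Talalaev \cite{CT}.

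\emph{Step 1: two identities on $M_0$.} The operators $E_{ij}=\sum_{c=1}^2X_{ic}\,\partial/\partial X_{jc}$ satisfy the commutation relations of $\mathfrak{gl}_3$, and $E_{jj}$ measures the degree in row $j$. Put
$$\Omega_{ij}=E_{ji}E_{ij},\qquad\Gamma=E_{32}E_{21}E_{13},\qquad\Gamma'=E_{31}E_{12}E_{23}.$$
These operators preserve $M_0$, and $\Omega_{ij}=\Omega_{ji}$ on functions of row degrees $(m,m,m)$. The Casimir operator $\sum E_{ij}E_{ji}$ acts on $V$ by $5m^2+4m$. So on $M_0$,
\begin{equation}\label{casimir}
\Omega_{12}+\Omega_{13}+\Omega_{23}=m(m+2)=N^2-1.
\end{equation}
By Capelli's identity, the column determinant of $(E_{ij}+(3-i)\delta_{ij})$ kills all functions of two columns. On $M_0$ this reads
$$m(m+1)(m+2)=m\Omega_{12}+(m+2)(\Omega_{13}+\Omega_{23})-\Gamma-\Gamma'.$$
Subtracting $m+1$ times \eqref{casimir} gives
\begin{equation}\label{capelli}
\Omega_{13}+\Omega_{23}-\Omega_{12}-\Gamma-\Gamma'=0.
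\end{equation}

\emph{Step 2: the system.} Let $\varphi=\xi_1^{2N}(\xi_2\xi_3)^{-N}F(u)$. By \eqref{action}, the series $\Psi=\omega(\sigma)F(u')$ is a constant multiple of $(s_1/s_2)^N\varphi(W_sX)$. Write $W_s=1-S$ and $x=s_1s_2s_3$, so that $(1-x)W_s^{-1}=1+S+S^2$. Differentiating in $s_j$ gives
$$\Big((1-x)(s_j\partial_{s_j}+\nu_j)+xE_{jj}+s_jE_{j,j-1}+s_js_{j-1}E_{j,j-2}\Big)\Psi=0,$$
where $(\nu_1,\nu_2,\nu_3)=(-N,N,0)$. Define $f,Z_1,Z_2$ by
\begin{gather*}
\Diag_x\Psi=(1-x)^Nf,\\
\Diag_x(s_3\Psi)=(1-x)^{N+1}Z_2,\qquad\Diag_x(s_2s_3\Psi)=(1-x)^{N+1}Z_1.
\end{gather*}
Then $f$ is the series \eqref{defR}. Since $s_3=\sigma_3\xi_2/\xi_3$ and $s_2s_3=\sigma_2\sigma_3\xi_1/\xi_3$, the row degrees of $Z_2$ and $Z_1$ are $(m,m+1,m-1)$ and $(m+1,m,m-1)$. Put
$$\theta=x\frac d{dx},\qquad\zeta=\frac x{1-x},\qquad\rho=\theta\zeta=\zeta(1+\zeta),\qquad\nabla_j=\theta-\zeta+\nu_j.$$
Multiply the equations for $j=1,2,3$ by $s_2s_3$, $s_3$ and $1$ respectively, and take diagonals. The result is
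\begin{align}
\nabla_1Z_1+\zeta E_{12}Z_2+\rho E_{13}f&=0,\label{s1}\\
\nabla_2Z_2+(1+\zeta)E_{21}Z_1+\rho E_{23}f&=0,\label{s2}\\
\nabla_3f+E_{31}Z_1+E_{32}Z_2&=0.\label{s3}
\end{align}

\emph{Step 3: elimination.} Put
$$U_j=E_{3j}Z_j,\qquad A_1=(1+\zeta)E_{32}E_{21}Z_1,\qquad A_2=\zeta E_{31}E_{12}Z_2.$$
Applying $E_{31}$ to \eqref{s1} and $E_{32}$ to \eqref{s2} gives
$$A_2=-\nabla_1U_1-\rho\,\Omega_{13}f,\qquad A_1=-\nabla_2U_2-\rho\,\Omega_{23}f.$$
Next apply $(1+\zeta)E_{32}E_{21}$ to \eqref{s1} and $\zeta E_{31}E_{12}$ to \eqref{s2}. Using
$$E_{32}E_{21}E_{12}=\Omega_{12}E_{32}+E_{31}E_{12},\qquad E_{31}E_{12}E_{21}=\Omega_{21}E_{31}+E_{32}E_{21},$$
we obtain
\begin{align*}
(\nabla_1-\zeta)A_1+(1+\zeta)A_2+\rho\,\Omega_{12}U_2+\rho(1+\zeta)\Gamma f&=0,\\
(\nabla_2-1-\zeta)A_2+\zeta A_1+\rho\,\Omega_{12}U_1+\rho\zeta\,\Gamma'f&=0.
\end{align*}
Add these two equations and substitute for $A_1$ and $A_2$. The $\nabla_j$ commute, we have $\nabla_j\circ\rho=\rho(\theta+\zeta+1+\nu_j)$, and $U_1+U_2=-\nabla_3f$ by \eqref{s3}. Hence
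\begin{multline*}
\nabla_1\nabla_2\nabla_3f=\rho\Big((\Omega_{12}+\Omega_{13}+\Omega_{23})\theta\\
+\zeta(\Omega_{13}+\Omega_{23}-\Omega_{12}-\Gamma-\Gamma')+K\Big)f,
\end{multline*}
where $K=(1+N)\Omega_{13}+(1-N)\Omega_{23}-\Gamma$.

Finally, $\theta-\zeta=(1-x)^{-1}\circ\theta\circ(1-x)$. With \eqref{casimir} and \eqref{capelli}, the equation becomes
$$(1-x)\,\alpha(\theta)\big((1-x)f\big)+x\big((N^2-1)\theta+K\big)f=0.$$
We have $\beta(j)=(N^2-1)(j+1)-\alpha(j)-\alpha(j+1)$. So the coefficient of $x^{j+1}$ is the desired recurrence, with $\mathcal J=N^2-1-K$.
\end{proof}

\subsection{Proof of part (a) of the Main Theorem}
\begin{theorem}\label{pascal}
Let $N=q$. The normalized eigenvectors of $T_q$ are $\p$-integral. The reductions of the $q$ polynomials $f_{\vec v}$ coincide, with multiplicities, with the reductions of the $q$ Baxter eigenvalues.
\end{theorem}
\begin{proof}
The weight $\omega$ is a product of three series in one variable, each with constant term $1$. For $j\le q-1$, the map $R_j$ involves only their coefficients of index $\pm l$ with $l\le q-1$. For $0<l<q$, the nonzero ones are, up to sign,
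$$\frac ql\prod_{i=1}^{l-1}\frac{q+i}i\qquad\text{and}\qquad\frac q{q+l}\prod_{i=1}^{l-1}\frac{q-i}{q+i}.$$
Both lie in $p\Z_{(p)}$. Also $(1-x)^{-q}\equiv1$ modulo $(p,x^q)$. Therefore $R_j$ is $p$-integral, and $R_j(F)\equiv FQ_j\pmod p$ for $0\le j\le q-1$. In particular $R_0\equiv1$, so $R_0$ is invertible over $\Z_{(p)}$.

Let $\phi_0=1,\phi_1,\dots,\phi_{q-1}$ be the polynomials given by the three-term recurrence of $J_q$, and let $\chi$ be its characteristic polynomial. The normalized eigenvector of $J_q$ with eigenvalue $\mu$ is $(\phi_j(\mu))_j$. Since $\alpha(0)=\alpha(q)=0$, Proposition \ref{recurrence} gives
$$\phi_j(\mathcal J)=R_jR_0^{-1}\quad(0\le j\le q-1),\qquad\chi(\mathcal J)=0.$$
As $\binom{q-1}j\equiv\pm1\pmod p$, formula \eqref{cyclic} shows that $Q_0,\dots,Q_{q-1}$ are linearly independent modulo $p$. Hence the $\phi_j(\mathcal J)$ are linearly independent, and $\chi$ is the minimal polynomial of the $q\times q$ matrix $\mathcal J$. So $\mathcal J$ is similar to $J_q$.

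The $\phi_j(\mathcal J)$ are thus commuting $p$-integral matrices which reduce to the $Q_j$. Their joint eigenvalues are the normalized eigenvectors of $J_q$, each occurring once.
\end{proof}

Theorem \ref{pascal} and the case $(n,r)=(3,1)$ of Theorem \ref{general} give the bijection of the Main Theorem, together with part (a).

\section{Eigenvalues, duality and the binomial transform}
Consider the following two automorphisms of $\PP^1\setminus\{0,1,\infty\}$, of orders $2$ and $3$:
$$\iota(x)=\frac x{x-1},\qquad\gamma(x)=\frac1{1-x}.$$

\begin{lemma}\label{symmetry}
Let $\cL\in\Loc_q$, and let Frobenius act by $\varepsilon$ on its inertia invariants at $1$. Then $\iota^*\cL\cong\cL^\vee(-2)$, $\gamma^*\cL\cong\cL\otimes\varepsilon^{\deg}$, and $\varepsilon^3=1$.
\end{lemma}
\begin{proof}
Unipotent monodromy is tame. The tame geometric fundamental group is a quotient of the profinite completion of $\pi_1(\mathbb C\setminus\{0,1\})$. This is compatible with local monodromy, and with automorphisms defined over $\Z$ \cite[Expos\'e XIII]{SGA}.

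Take an involution exchanging two punctures, and choose loops around them which it exchanges. The geometric monodromy of $\cL$ is then an irreducible pair $(A,B)$ in $\mathrm{SL}_3$, with $A$, $B$ and $AB$ unipotent. The pullback by the involution has monodromy $(B,A)$, and the dual has monodromy $(A^{-\intercal},B^{-\intercal})$.

The conjugation invariants of a pair in $\mathrm{SL}_3$ are generated by the traces of
$$A^{\pm1},\quad B^{\pm1},\quad(AB)^{\pm1},\quad AB^{-1},\quad A^{-1}B,\quad ABA^{-1}B^{-1};$$
see \cite{Law}. For both of our pairs, the first six traces equal $3$. The last three are the traces of $BA^{-1}$, $B^{-1}A$ and $BAB^{-1}A^{-1}$. So each involution carries $\cL$ to its dual over $\bar k$, and $\gamma$, a product of two involutions, fixes $\cL$ over $\bar k$.

Over $k$ these isomorphisms hold up to constant twists, which we read off at $0$. There the eigenvalues of Frobenius on $\cL$ are $1,q,q^2$, so $\cL^\vee(-2)$ is normalized. As $\iota(0)=0$ and $\gamma(0)=1$, we obtain the two isomorphisms. Finally, $\gamma^3=1$ gives $\varepsilon^3=1$.
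\end{proof}

\begin{proof}[Proof of parts {\rm(b)} and {\rm(c)}]
Let $T_q\vec v=\lambda\vec v$, and let $w_i=\sum_j(-1)^j\binom ijv_j$ be the binomial transform. By the binomial series, modulo $x^q$,
$$\lambda f_{\vec v}(x)\equiv\frac{f_{\vec v}(\gamma x)}{1-x},\qquad f_{\vec w}(x)\equiv\frac{f_{\vec v}(\iota x)}{1-x}.$$
Multiply the right sides by $(1-x)^q$, which is $1$ modulo $(p,x^q)$. Both sides are then polynomials of degree less than $q$, so modulo $\p$
$$\lambda f_{\vec v}(x)\equiv(1-x)^{q-1}f_{\vec v}(\gamma x),\qquad f_{\vec w}(x)\equiv(1-x)^{q-1}f_{\vec v}(\iota x).$$
This description of $T_q$ modulo $p$ is known; see \cite{Wa,BC}.

The product of $(1-x)^{q-1}$ over the conjugates of a point $x\ne1$ equals $1$. By part (a), the product of $f_{\vec w}$ over the conjugates of $x$ is therefore congruent to $a_{\iota x}(\cL_{\vec v})=a_x(\cL_{\vec v}^\vee(-2))$. This proves (c).

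In the same way, $\lambda^da_x\equiv a_{\gamma x}=\varepsilon^da_x$ at every point of degree $d$. The reduction of $f_{\vec v}$ is nonzero, so for all large $d$ there is such a point with $a_x\not\equiv0$. Two consecutive values of $d$ give $\lambda\equiv\varepsilon$, which is (b).
\end{proof}

The first row of $T_q$ gives $f_{\vec v}(1)=\lambda$. Thus $f_{\vec v}(x)\equiv a_x$ for all $x\in k$, and \eqref{interp} follows. The last step of the proof also shows that $\varepsilon$ lies in the \textbf{trace field} of $\cL$, the number field generated by the traces at the closed points of the punctured line.

The determinant of $\cL$ is unramified, so it is $\overline\Q_\ell(-3)$. By Lemma \ref{symmetry}, the characteristic polynomial of Frobenius at a point of degree $d$ is
\begin{equation}\label{charpoly}
Z^3-a_xZ^2+q^da_{\iota x}Z-q^{3d}.
\end{equation}
Its slopes at $\p$, relative to $q^d$, are therefore $0,1,2$ exactly when no conjugate of $x$ is a root of $f_{\vec v}f_{\vec w}$ modulo $\p$.

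\section{Digits and trace fields}
Let $\mu\in\bar k$ be an eigenvalue of $J_p$ modulo $p$. The entries $\alpha(1),\dots,\alpha(p-1)$ are units, so $\mu$ has a unique normalized eigenvector. Let
$$g_\mu(x)=1-\mu x+\cdots$$
be its generating function. Its coefficients are polynomials in $\mu$ over $\F_p$.

\begin{corollary}\label{digits}
Let $q=p^e$. The reductions of the polynomials $f_{\vec v}$ attached to $T_q$ are the products
$$g_{\mu_0}(x)\,g_{\mu_1}(x^p)\cdots g_{\mu_{e-1}}(x^{p^{e-1}}),$$
where each $\mu_i$ runs over the $p$ eigenvalues of $J_p$ modulo $p$, counted with multiplicity.
\end{corollary}
\begin{proof}
Over $\F_p$, the map $F_0\otimes\dots\otimes F_{e-1}\mapsto\prod_iF_i^{p^i}$ identifies the $e$-th tensor power of the binary forms of degree $p-1$ with the binary forms of degree $q-1$. Each $F_i(u')$ has degree less than $p$ in each $\sigma_j$, so the diagonal of the product can be taken digit by digit. Hence the Baxter operator for $N=q$ is $\bigotimes_iQ^{(p)}(x^{p^i})$, where $Q^{(p)}$ is the one for $N=p$. Now apply Theorem \ref{pascal} to both $p$ and $q$.
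\end{proof}

\begin{corollary}\label{finite}
Suppose that $J_p$ has simple spectrum modulo $p$, and let $B\ge1$ be an integer. The members of $\bigcup_{e\geq1}\Loc_{p^e}$ whose trace field has degree at most $B$ fall into at most $p+p^2+\dots+p^B$ isomorphism classes over $\overline\F_p$.
\end{corollary}
\begin{proof}
The coefficient of $x^{p^i}$ in the product above is $-\mu_i$. So the $q$ products are distinct, and $\Loc_q$ is labeled bijectively by the words $(\mu_0,\dots,\mu_{e-1})$. Extend each word to a periodic sequence $(\mu_i)_{i\in\Z}$.

Let $f$ be the reduced polynomial of $\cL\in\Loc_q$. By \eqref{charpoly}, the trace of the $j$-th power of Frobenius at $x$ is congruent to $a_x^j$. By \eqref{interp}, the base change of $\cL$ to $\F_{q^c}$ therefore has reduced polynomial $f(x)f(x^q)\cdots f(x^{q^{c-1}})$. So base change preserves the periodic sequence. Two local systems with the same sequence thus become isomorphic over a common extension.

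Suppose that the trace field of $\cL$ has residue field $\F_{p^b}$ at $\p$, with $b\le B$. Then $f(x)^{p^b}=f(x)$ for all $x\in k$. As a function on $k$,
$$f(x)^{p^b}=\prod_ig_{\mu_i^{p^b}}\big(x^{p^{(i+b)\bmod e}}\big),$$
and the right side has degree less than $q$. Comparing coefficients gives $\mu_{i+b}=\mu_i^{p^b}$ for all $i$. There are at most $p^b$ such sequences.
\end{proof}

For each $p$, the hypothesis of Corollary \ref{finite} is a finite check. The following table shows that it holds for $p=2,5,7$ and fails for $p=3$. For odd $p$ we use the variable $y=\mu-(p^2-1)/2$.
$$\begin{array}{c|c}
p&\det(\mu-J_p)\bmod p\\\hline
2&\mu^2+\mu+1\\
3&y^3\\
5&y(y^2+y+1)(y^2-y+1)\\
7&y(y^2-1)(y^2+1)(y^2+3)
\end{array}$$

\begin{example}
Let $q=p$ be odd, and let $\cL$ be the symmetric square of the first cohomology of the Legendre family. It lies in $\Loc_p$, it is isomorphic to $\cL^\vee(-2)$, and it has $\varepsilon=1$. By \cite{CZ}, the binomial transform $\vec w$ of the corresponding $\vec v$ has eigenvalue $\lambda^{-1}$. The Main Theorem then shows that $f_{\vec v}$ and $f_{\vec w}$ agree on $k$. So $v_1\equiv w_1=1-v_1$, and $\vec v$ is congruent to the eigenvector of $J_p$ with eigenvalue $(p^2-1)/2$. This is the eigenvector of $T_p$ with eigenvalue $1$, and part (a) becomes the congruence of \cite{Ca}.
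\end{example}

\begin{thebibliography}{99}
\bibitem{BC} R. Bacher and R. Chapman, \emph{Symmetric Pascal matrices modulo $p$}, European J. Combin. 25 (2004).
\bibitem{BR} A. I. Badulescu and Ph. Roche, \emph{Global Jacquet--Langlands correspondence for division algebras in characteristic $p$}, Int. Math. Res. Not. (2017); arXiv:1302.5289.
\bibitem{Bor} A. Borel, \emph{Admissible representations of a semi-simple group over a local field with vectors fixed under an Iwahori subgroup}, Invent. Math. 35 (1976).
\bibitem{Bo} I. I. Bouw, \emph{The accessory parameter problem in positive characteristic}, arXiv:0705.0458.
\bibitem{CS} D. I. Cartwright and T. Steger, \emph{A family of $\tilde A_n$-groups}, Israel J. Math. 103 (1998).
\bibitem{Ca} W. R. Casper, \emph{Pascal's matrix, point counting on elliptic curves and prolate spheroidal functions}, arXiv:2508.08494.
\bibitem{CZ} W. R. Casper and I. Zurri\'an, \emph{The Pascal matrix, commuting tridiagonal operators and Fourier algebras}, arXiv:2407.21680.
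\bibitem{CT} A. Chervov and D. Talalaev, \emph{KZ equation, $G$-opers, quantum Drinfeld--Sokolov reduction and quantum Cayley--Hamilton identity}, arXiv:hep-th/0607250.
\bibitem{CM} A. Connes and H. Moscovici, \emph{The UV prolate spectrum matches the zeros of zeta}, Proc. Natl. Acad. Sci. USA 119 (2022).
\bibitem{DF} P. Deligne and Y. Flicker, \emph{Counting local systems with principal unipotent local monodromy}, Ann. of Math. 178 (2013).
\bibitem{EFK} P. Etingof, E. Frenkel and D. Kazhdan, \emph{A general framework and examples of the analytic Langlands correspondence}, arXiv:2311.03743.
\bibitem{SGA} A. Grothendieck, \emph{Rev\^etements \'etales et groupe fondamental} (SGA 1), Lecture Notes in Math. 224, Springer, 1971.
\bibitem{Hu} J. E. Humphreys, \emph{The Steinberg representation}, Bull. Amer. Math. Soc. 16 (1987).
\bibitem{Ka} N. M. Katz, \emph{Une formule de congruence pour la fonction $\zeta$}, SGA 7 II, Expos\'e XXII, Lecture Notes in Math. 340, Springer, 1973.
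\bibitem{Ko} M. Kontsevich, \emph{Notes on motives in finite characteristic}, arXiv:math/0702206.
\bibitem{Laf} L. Lafforgue, \emph{Chtoucas de Drinfeld et correspondance de Langlands}, Invent. Math. 147 (2002).
\bibitem{LP} T. Lam and P. Pylyavskyy, \emph{Total positivity in loop groups, I: Whirls and curls}, Adv. Math. 230 (2012).
\bibitem{Lam} Y. H. J. Lam, \emph{Motivic local systems on curves and Maeda's conjecture}, arXiv:2211.06120.
\bibitem{Law} S. Lawton, \emph{Generators, relations and symmetries in pairs of $3\times3$ unimodular matrices}, J. Algebra 313 (2007).
\bibitem{LSV} A. Lubotzky, B. Samuels and U. Vishne, \emph{Explicit constructions of Ramanujan complexes of type $\tilde A_d$}, European J. Combin. 26 (2005).
\bibitem{MW} C. M{\oe}glin and J.-L. Waldspurger, \emph{Le spectre r\'esiduel de $\GL(n)$}, Ann. Sci. \'Ecole Norm. Sup. 22 (1989).
\bibitem{SP} D. Slepian and H. O. Pollak, \emph{Prolate spheroidal wave functions, Fourier analysis and uncertainty I}, Bell System Tech. J. 40 (1961).
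\bibitem{Wa} W. C. Waterhouse, \emph{The map behind a binomial coefficient matrix over $\Z/p\Z$}, Linear Algebra Appl. 105 (1988).
\bibitem{Ze} A. V. Zelevinsky, \emph{Induced representations of reductive $p$-adic groups II}, Ann. Sci. \'Ecole Norm. Sup. 13 (1980).
\end{thebibliography}
\end{document}
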